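# Sharp Worst-Case Errors of Hessian-Based Uncertainty Quantification for Analytic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty of a multi-scan registration is commonly predicted by linearizing the map from the input noise to the optimal solution. Huang, Liang and Huang [2020] bounded the error of this prediction for analytic objectives with bounded flattened derivatives and independent bounded noise. We determine the worst-case error under the same assumptions, for the local minimizer connected to the ground truth, with the output confined to a large ball. Let $\sigma$ be the noise level and $d$ the total number of inputs and outputs, and fix the regularity constants. When $\sigma^4d$ is below a constant, this minimizer exists with high probability, and the ground-truth linearization predicts its covariance with error $O(\sigma^3+\sigma^4\sqrt d)$. The rate and the range are both optimal. The earlier analysis requires $\sigma^2m$ to be small for $m$ inputs, and its bound can be of order $\sigma^3m$. In the same range we find the optimal error for Taylor approximations of every order. We also show that Hessians evaluated at a single noisy solution predict each fixed-size diagonal block with error $O(\sigma^3)$ in probability, with no dimension factor.

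**Additional Key Words and Phrases:** uncertainty quantification, multi-scan registration, approximation error, tree expansion

## 1 INTRODUCTION

Multi-scan registration computes scan poses $x\in\mathbb R^p$ by minimizing an objective $f(x,y)$ that depends on measurement noise $y\in\mathbb R^m$. The covariance $V$ of the solution reveals defects such as global drift. Simulating $V$ is expensive, so it is usually predicted from Hessians of $f$. Evaluating them at the ground truth gives a matrix $\overline C$, and evaluating them at one reconstruction gives a matrix $C$.

The main analytical result of Huang, Liang and Huang [2020], cited below as HLH, is their Proposition 1. It states that both predictions have error $O(\sigma^3)$. The formal version, their Theorems 5–7, depends strongly on the number of inputs:

- Theorem 5 contains a term that can be of order $\sigma^3m$, for example when $f_x=x-y_1-|y|^2/(2\sqrt m)$.
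- Theorem 6 needs the whole noise vector to be short, which means $\sigma\lesssim m^{-1/2}$.
- Theorem 7 has an explicit factor $m$.

Since $V$ has order $\sigma^2$, these results certify the prediction in the worst case only for $\sigma\ll m^{-1}$.

In this paper, we show that for $p\le m$ the correct threshold for $\overline C$ is $\sigma\ll m^{-1/4}$. Near this threshold the noise vector has length about $m^{1/4}$, far outside the ball on which the implicit function theorem applies. We therefore expand the solution as a sum over trees and estimate the terms in expectation. The key observation is that, among the factorially many ways to pair the leaves of a tree, only pairings by edge-disjoint paths can have full size.

Under the assumptions of HLH, with fixed regularity constants and $\sigma^4(p+m)$ small, we make the following contributions:

- We prove that the local minimizer exists with high probability, and we bound the covariance error of its Taylor polynomial of every order.
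- We bound the error of predictions computed from one input, on subspaces of every dimension.
- We give examples that match these rates and the admissible noise range.
- We verify the derivative bounds for both registration formulations of HLH, with fixed correspondences and exponential parameterizations.

## 2 RELATED WORKS

### 2.1 Uncertainty Analysis in Registration

Censi [2007] applied the implicit function theorem at the observed data to estimate the covariance of pairwise alignment. HLH treated multiple scans and analyzed the approximation error. Their paper is the closest to ours, and we keep its noise model and regularity conditions. Luo [2026] studies the distribution of the least squares estimator for one particular alignment objective, the generalized orthogonal Procrustes problem.

### 2.2 Expansions of High-Dimensional Estimators

Expansions in growing dimension go back to Huber [1973] and Mammen [1989], who exploit the structure of linear regression. For convex models with a linear stochastic term and sample size $n$, Spokoiny [2024] obtains localization when $p\ll n$ and inference when $p^{3/2}\ll n$. Lin et al. [2024] prove consistency of the jackknife variance for smooth Z-estimators when $p^{3/2}\ll n$.

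These two general results work where the Euclidean estimation error is small. With $n=\sigma^{-2}$, our range is $p+m\ll n^2$, where that error may diverge. The hypotheses differ, however. Those papers use finitely many derivatives and a weaker tensor norm than HLH, so neither their results nor ours contain the other.

### 2.3 Tree Expansions and Moment Inequalities

The tree formula for a formal inverse is classical [Bass et al. 1982]. We borrow our overall strategy from work on equations with random data, notably Deng and Hani [2023]: truncate a tree expansion at high order, show that few pairings dominate, and correct the remainder by contraction. Cuts and edge-disjoint paths also govern moments of random tensor networks [Cheng et al. 2022]. Lemma 2 is a simple variant, with explicit dependence on the degree, of the inequalities of Adamczak and Wolff [2015]. We derive it from Boucheron et al. [2005]. The main new ingredient is Lemma 1.

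## 3 OVERVIEW

Section 4 states the upper and lower bounds for a general objective. Section 5 applies them to registration. The proofs are in Appendices A and B.

## 4 APPROXIMATION ERRORS FOR UNCONSTRAINED OPTIMIZATION

We describe the setting in Section 4.1, state the main theorem in Section 4.2, and show its optimality in Section 4.3.

### 4.1 Optimal Solutions and Predicted Covariances

For a tensor $T$, let $|T|$ be the Euclidean norm of its entries. Let $\|T\|=\max_{|u|=1}|u^TT|$ be the spectral norm of the matrix whose rows are indexed by the first index of $T$. The symbol $\lesssim$ hides an absolute constant, and subscripts list any further dependence.

The coordinates of $y$ are independent and satisfy, for some $\delta>1$,
$$\mathbb Ey_i=0,\qquad \mathbb Ey_i^2=\sigma^2,\qquad |y_i|\le\delta\sigma. \tag{1}$$

**Assumption 1.** The gradient $f_x$ is the sum of its Taylor series at the origin, $f_x(0,0)=0$, and
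$$\|f_{x^{b+1}y^l}(0,0)\|\le M\alpha^b\beta^l\quad(b+l\ge1),\qquad H:=f_{xx}(0,0)\succeq \frac{M\alpha}{\kappa}I. \tag{2}$$

These are the first two conditions of Theorem 6 of HLH. We do not need their further conditions on the remainder. Note that $\kappa\ge1$ bounds the condition number of $H$. Put
$$d=p+m,\qquad \varepsilon=\kappa^2\beta\delta\sigma,\qquad \eta=\varepsilon^2\sqrt d,\qquad v=(\kappa\beta\delta\sigma/\alpha)^2 .$$

Like the formal analysis of HLH, we follow the local solution. The *branch* for $y$ is a continuous path $x(t)$, $0\le t\le1$, with
$$x(0)=0,\qquad f_x(x(t),ty)=0,\qquad f_{xx}(x(t),ty)\succ0.$$
It is unique when it exists. If $f(\cdot,y)$ is convex, then $x(1)$ is the global minimizer.

The branch may fail on rare inputs, so defining a covariance requires a convention. Let $x^\star(y)$ be any measurable map into the ball $\kappa\alpha|x|\le\varepsilon^{-2}$ that equals $x(1)$ whenever the branch exists and ends in this ball. Set $V=\operatorname{Cov}[x^\star(y)]$. We consider three predictions of $V$.

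- **Ground-truth predictions.** Let $S_n$ be the degree-$n$ Taylor polynomial of the solution at $y=0$, and let $\overline C_n=\operatorname{Cov}[S_n(y)]$. Then $\overline C=\overline C_1$.

- **Predictions from a reconstruction.** Let $\hat f(x',y';x,y)$ be the objective in which the ground truth is replaced by a reconstruction computed from $(x,y)$, so that $\hat f(\cdot,\cdot;0,0)=f$. Put $C=\sigma^2JJ^T$, where $J=-\hat f_{x'x'}^{-1}\hat f_{x'y'}$ is evaluated at $(0,0;x^\star,y)$. We call the reconstruction *regular* if $\hat f_{x'}$ is the sum of its Taylor series and obeys the derivative bounds in (2). Here $b$ counts derivatives in $x$ or $x'$, and $l$ counts those in $y$ or $y'$.

- **The observed-Hessian prediction.** The choice $\hat f=f(x+x',y+y')$ is always regular. It uses the exact Hessians of $f$ at $(x^\star,y)$. We denote the resulting matrix by $C_{\rm obs}$.

### 4.2 Upper Bounds

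Define $\rho_n=\eta^{n/2}$ for even $n$, and $\rho_n=\eta^{(n-1)/2}(\varepsilon+\eta)$ for odd $n$.

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ such that the following holds under (1) and Assumption 1 whenever $\eta\le c_0$.*

*(a) With probability at least $1-\exp(-c_1\varepsilon^{-1/5})$, the branch exists and ends at $x^\star(y)$.*

*(b) For every $n\ge1$, we have $\|\overline C_n-V\|\lesssim_n v\rho_n$. In particular,*
$$\|\overline C-V\|\lesssim v\,(\varepsilon+\varepsilon^2\sqrt d). \tag{3}$$
*If $\mathbb Ey_i^3=0$ for all $i$, the term $\varepsilon$ in (3) can be dropped.*

*(c) Fix an orthogonal projection $\Pi$ of rank $r\ge1$, and let $2\le q\le c_1\varepsilon^{-1/5}$. With probability at least $1-2e^{-q}$, the matrix $C_{\rm obs}$ is defined and*
$$\|\Pi(C_{\rm obs}-V)\Pi\|\lesssim v\,(\varepsilon\sqrt{rq}+\varepsilon^2rq). \tag{4}$$

*(d) For every regular reconstruction, statement (c) holds for $C$ with $v\eta$ added to the right side of (4).*

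**Remark 1.** HLH measure the uncertainty of each scan by a $6\times6$ diagonal block. There are at most $d\le\varepsilon^{-4}$ such blocks. Taking $q=5\log(1/\varepsilon)$ shows that, with probability at least $1-2\varepsilon$, all these blocks of $C_{\rm obs}$ have error $O(v\varepsilon\sqrt{\log(1/\varepsilon)})$. When $\eta$ is a small constant and $d\to\infty$, this error is $o(v)$, while the error of $\overline C$ can remain of order $v$. The prediction from one noisy input can thus be more accurate than the prediction from the ground truth.

### 4.3 Lower Bounds

**Theorem 2.** *Let $M,\alpha,\beta>0$, $\kappa\ge1$, $\delta>1$, $m\ge2$ and $p\le m$. For each statement below, there are an objective satisfying Assumption 1 and a noise law satisfying (1) for which it holds.*

*(a) Given $n\ge1$ and $\eta\le c_0$, we have $\|\overline C_n-V\|\gtrsim_{n,\kappa,\delta}v\rho_n$.*

*(b) Given $r\le p$ and $\eta\le c_0$, the projection $\Pi$ onto the first $r$ coordinates almost surely satisfies*
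$$\|\Pi(C_{\rm obs}-V)\Pi\|\gtrsim_{\kappa,\delta}v(\varepsilon\sqrt r+\varepsilon^2r).$$

*(c) If $p=m$ and $\eta$ is below a constant depending only on $\delta$, then $\|\overline C-V\|\gtrsim_\delta v(\varepsilon+\eta)$, uniformly in $\kappa$.*

*(d) If $\beta^2\sigma^2\sqrt m>1$, then almost surely $f(\cdot,y)$ has no critical point.*

*The objectives in (a) and (b) are nonnegative, vanish only at the origin, and are strongly convex in $x$.*

**Remark 2.** Fix the regularity constants, let $p\le m$, and let $\sigma\to0$. Then $\|\overline C-V\|=o(\sigma^2)$ holds uniformly over all admissible objectives and noise laws if and only if $\sigma^4m\to0$. For necessity, build example (a) on $m'\le m$ of the inputs, with $\sigma^4m'$ a small constant.

Every term in Theorem 1(d) is also needed for fixed $q$, because both $\overline C$ and $C_{\rm obs}$ arise from regular reconstructions.

## 5 APPLICATION TO MULTI-SCAN REGISTRATION

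Both joint pairwise registration (JPR) and simultaneous registration and reconstruction (SRAR) minimize a sum of terms, each involving a few variables. For such sums the derivative bounds do not grow with the size of the problem.

**Proposition 1.** *Let $f=\sum_e\phi_e$, where each $\phi_e$ is an entire function of some coordinates of $(x,y)$ and $|D^b\phi_e(0)|\le\lambda^b$ for $b\ge2$. Suppose each $y_i$ occurs in at most $\mu$ terms. Multiply each coordinate of $x$ by the square root of the number of terms containing it. In these coordinates, the derivative bounds in (2) hold with $M=\alpha=\lambda$ and $\beta=\lambda\sqrt\mu$.*

*Proof.* See Appendix B. □

Consider JPR or SRAR with fixed correspondences and scan points in a fixed bounded region. Parameterize rotations and latent normals by matrix exponentials, and write the perturbation of each surfel linearly in a bounded number of noise coordinates obeying (1).

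Each term is then a squared residual $r_e^2$ in a bounded number of variables, with $r_e(0)=0$. It is entire and grows at most exponentially. Cauchy's estimates give a value of $\lambda$ independent of the numbers of scans, points and planes. For SRAR we have $\mu=1$. For JPR, $\mu$ is the largest number of correspondences sharing a point.

Hence Theorem 1 applies with $\kappa=\lambda^2/\lambda_{\min}(H)$, provided that the rescaled Hessian $H$ is positive definite and $\eta\le c_0$. Gauss–Newton predictions correspond to $\hat f=\sum_e(r_e(x+x',y+y')-r_e(x,y))^2$. This is a sum of the same kind, so it is regular after enlarging $\lambda$ by a constant factor.

## 6 CONCLUSIONS AND FUTURE WORK

We have determined the worst-case error of Hessian-based covariance predictions under the assumptions of HLH, together with the noise range in which the local solution is guaranteed to exist.

Several questions remain. Our lower bounds concern the whole class of objectives, and registration objectives may admit better rates, particularly when $\kappa$ grows with the number of scans. We also do not address changing correspondences or competing local minima.

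## A PROOFS OF THEOREMS IN SECTION 4

Section A.1 reduces the problem to inverting a map, and Section A.2 estimates the terms of its formal inverse. Section A.3 constructs the true inverse. Sections A.4 and A.5 prove the two theorems.

### A.1 Notations and Normal Form

For a random tensor $X$, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. If $X$ has $r$ rows and $q\ge2$, Minkowski's inequality gives
$$\|X\|_q\le\sqrt r\max_{|u|=1}\|u^TX\|_q. \tag{5}$$

Let $z=(\tilde x,\tilde y)=(8\kappa\alpha x,\,8\kappa^2\beta y)$ and $G(z)=8\kappa\alpha H^{-1}f_x(x,y)$. By (2),
$$\|G_{\tilde x^b\tilde y^l}(0)\|\le8^{1-b-l}\kappa^{2-b-2l}.$$
The linear part of $G$ is $\tilde x-A\tilde y$ with $\|A\|\le1$. Define $F(z)=(G(z)+A\tilde y,\,\tilde y)$. For $b\ge2$, the tensor $D^bF(0)$ has $2^b$ blocks, each of norm at most $8^{1-b}$. Therefore
$$F(z)=z-\sum_{b\ge2}\frac1{b!}\Psi_b[z^{\otimes b}],\qquad\|\Psi_b\|\le1, \tag{6}$$
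where $\Psi_b$ is symmetric in its inputs.

Put $\xi=y/(\delta\sigma)$, $W\xi=8\varepsilon(A\xi,\xi)$ and $s=12\varepsilon$. The equation $f_x(x,ty)=0$ becomes $F(z)=tw$, where
$$w=W\xi,\qquad\|W\|\le s, \tag{7}$$
and $\xi$ has $m\le d$ independent centered coordinates in $[-1,1]$. Moreover, $DF$ is invertible exactly when $f_{xx}$ is. Sections A.2 and A.3 use only (6) and (7).

The formal inverse of $F$ is $\sum_kZ_k$, where $Z_1(w)=w$ and
$$Z_k=\sum_{b\ge2}\frac1{b!}\sum_{k_1+\dots+k_b=k}\Psi_b[Z_{k_1}\otimes\dots\otimes Z_{k_b}]\qquad(k\ge2). \tag{8}$$

Let $\tau$ be an ordered rooted tree with $k$ leaves in which each internal vertex $\nu$ has $b_\nu\ge2$ children. Such a tree has fewer than $2k$ edges, so there are at most $16^k$ of them. Let $\Psi_\tau$ be the multilinear map obtained by placing $\Psi_{b_\nu}$ at each $\nu$, and let $\tau!=\prod_\nu b_\nu!$.

**Definition 1.** A *$k$-sum* is a polynomial $P(w)=\sum_\tau\Psi_\tau[w^{\otimes k}]/\tau!$, where $\tau$ ranges over some set of these trees with $k$ leaves.

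By (8), $Z_k$ is a $k$-sum.

### A.2 Key Lemmas

**Lemma 1.** *If $P$ is a $k$-sum, $0\le j\le k$, and $\Delta\ge\max(d,k^8)$, then*
$$\|\mathbb ED^jP(w)\|\le j!\,768^k(s\Delta^{1/4})^{k-j}.$$

*Proof.* Differentiating one tree $j$ times gives $k!/(k-j)!\le j!\,2^k$ terms. In each term, $j$ leaves are *open* and carry the derivative indices. The other $l=k-j$ leaves are *closed* and carry $W\xi$. Contract the root with a unit vector $u$, and the open leaves with a tensor $U$ with $|U|=1$. It suffices to bound the expectation of the resulting scalar by $24^k\tau!\,(s\Delta^{1/4})^l$.

*Step 1: cumulants.* The moment–cumulant formula writes this expectation as a sum over partitions $\pi$ of the closed leaves into blocks of size at least two. All leaves of a block $B$ carry the same index $i$, weighted by the cumulant of $\xi_i$ of order $|B|$. For complex $|\zeta|\le1$ we have $|\mathbb Ee^{\zeta\xi_i}-1|\le e-2$, so $|\log\mathbb Ee^{\zeta\xi_i}|\le2$. By Cauchy's estimate, the cumulant is at most $2|B|!$ in absolute value.

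*Step 2: cutting the tree.* Let $\tau_B$ be the smallest subtree containing $B$. Suppose a set of $h$ edges contains an edge of every $\tau_B$. We claim that the term of $\pi$ has absolute value at most
$$s^l\,d^{h/2}\prod_{B\in\pi}2|B|!. \tag{9}$$

Place $W/s$ at the closed leaves and the identity at the open leaves, and delete the $h$ edges. Each component is a composition of tensor products of linear maps of norm at most one, with values in $\mathbb R^d$. Its Euclidean norm is therefore at most $\sqrt d$. The root component, contracted with $u$, has Euclidean norm at most one. Identifying indices of a common block within a component restricts it to a diagonal, which cannot increase this norm.

Now bound the cumulants and take absolute values of all entries. What remains is a sum of products of entries of the components and of $U$. There is one summation index for each deleted edge, each open leaf, and each block. Each index occurs in at least two factors; for blocks, this holds because $\tau_B$ has been cut. For two or more sequences,
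$$\sum_i\prod_\nu|g_\nu(i)|\le\prod_\nu\Big(\sum_ig_\nu(i)^2\Big)^{1/2}.$$
Applying this to one index at a time bounds the sum by the product of the Euclidean norms of the factors. This proves (9).

*Step 3: choosing the cut.* Given $\pi$, choose a maximal collection of disjoint couples $\{B,B'\}$ of distinct blocks such that $\tau_B$ and $\tau_{B'}$ share an edge. Let $\mathcal E$ be the set of leaves in these couples, and let $t=|\mathcal E|$. Call the other blocks *free*. By maximality, the subtrees of the free blocks are pairwise edge-disjoint.

Cut one shared edge for each couple and one edge for each free block. There are at most $t/4$ couples. Since $|B|!\le2k^{|B|-2}$, a free block contributes at most $2|B|!\,\Delta^{1/2}\le(2\Delta^{1/4})^{|B|}$ to (9). The term of $\pi$ is thus at most
$$s^l(2\Delta^{1/4})^{l-t}\,\Delta^{t/8}\prod_{B\subset\mathcal E}2|B|!. \tag{10}$$

*Step 4: counting.* The partition $\pi$ is determined by the set $\mathcal E$, a partition of $\mathcal E$, and the family of free blocks. There are at most $2^l$ choices of $\mathcal E$.

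A partition of $\mathcal E$ with an order on each block can be obtained by ordering $\mathcal E$ and splitting the list into intervals. Hence the product in (10), summed over all partitions of $\mathcal E$, is at most $3^tt!\le3^t\Delta^{t/8}$.

To count the families of free blocks, partition the edges at each internal vertex as follows. Group together edges that lie in the same free subtree, and leave the other edges as singletons. This is well defined because the subtrees are edge-disjoint. Since the subtrees are connected and have at least two edges, these local partitions determine them. The number of families is therefore at most
$$\prod_\nu(b_\nu+1)!\le\prod_\nu2^{b_\nu}b_\nu!\le4^k\tau!.$$

Summing (10) gives at most $2^l\,4^k\tau!\,(3s\Delta^{1/4})^l\le24^k\tau!\,(s\Delta^{1/4})^l$. □

**Lemma 2.** *For every tensor-valued polynomial $Q$ and every $q\ge2$,*
$$\|Q(\xi)-\mathbb EQ(\xi)\|_q\le\sum_{j\ge1}(7\sqrt q)^j\,|\mathbb ED^jQ(\xi)|.$$

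*Proof.* Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ resampled. For a real function $Y$, the Efron–Stein inequality gives $\operatorname{Var}Y\le\frac12\mathbb E\sum_i(Y(\xi)-Y(\xi^{(i)}))^2$. Theorem 2 of Boucheron et al. [2005] gives
$$\|(Y-\mathbb EY)_+\|_q\le\sqrt{3q}\,\|\sqrt{V^+}\|_q,\qquad V^+=\mathbb E\Big[\sum_i(Y(\xi)-Y(\xi^{(i)}))_+^2\Bigm|\xi\Big].$$
By Taylor's formula,
$$\Big(\sum_i|Q(\xi^{(i)})-Q(\xi)|^2\Big)^{1/2}\le\sum_{j\ge1}\frac{2^j}{j!}|D^jQ(\xi)|\le2\sum_{j\ge1}|D^jQ(\xi)|.$$
Apply the first inequality to the coordinates of $Q$, and the second to $Y=|Q-\mathbb EQ|$. This yields $\|Q-\mathbb EQ\|_q\le6\sqrt q\,T_0$, where $T_j=\sum_{i>j}\|D^iQ\|_q$.

The same bound for $D^jQ$ gives $T_{j-1}\le|\mathbb ED^jQ|+7\sqrt q\,T_j$. Iterating until $T_j=0$ proves the lemma. □

**Lemma 3.** *There is an absolute constant $a$ with the following property. Let $P$ be a $k$-sum, $L=\mathbb EDP(w)$, $q\ge2$, and $\theta=s\max(d^{1/4},k^2,q)$. For every unit vector $u$,*
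$$|\mathbb EP|\le a^k\theta^k,\qquad\|L\|\le a^k\theta^{k-1}, \tag{11}$$
$$\|u^T(P-\mathbb EP-Lw)\|_q\le a^kqs^2\theta^{k-2},\qquad\|u^T(DP-L)\|_q\le a^k\sqrt q\,s\,\theta^{k-2}. \tag{12}$$
*For $k=1$, the left sides of (12) vanish.*

*Proof.* Lemma 1 with $\Delta=(\theta/s)^4$ gives (11). Put $\omega=k\sqrt q\,s/\theta\le1$.

The polynomial $Q(\xi)=u^T(P(W\xi)-LW\xi)$ has $\mathbb EDQ=0$. Since $j!\le k^j$ for $j\le k$, Lemmas 1 and 2 give
$$\|Q-\mathbb EQ\|_q\le768^k\theta^k\sum_{j=2}^k(7\omega)^j\le768^k\theta^k\,k7^k\omega^2.$$
For $Q(\xi)=u^TDP(W\xi)$, use $(j+1)!\le k^j$ for $j<k$. The same argument gives the bound $768^k\theta^{k-1}k7^k\omega$. These two estimates imply (12). □

From now on, let $K=\lceil s^{-1/5}\rceil$, and assume that $sd^{1/4}$ is below a sufficiently small absolute constant. Then $K$ is large and $\sqrt d\le K^{10}$. Also $a\theta\le1/4$ whenever $k\le K^2$ and $q\le K$. In that range, the four quantities in (11) and (12) are respectively
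$$\lesssim4^{-k},\qquad\lesssim4^{-k},\qquad\lesssim qs^24^{-k},\qquad\lesssim\sqrt q\,s\,4^{-k}. \tag{13}$$
Write $S=\sum_{k\le K}Z_k$, $L_k=\mathbb EDZ_k(w)$, and $L=\sum_{k\le K}L_k$. The letter $c$ denotes positive absolute constants.

### A.3 Existence of the Branch

**Lemma 4.** *On an event $\mathcal G$ of probability at least $1-e^{-cK}$, there is a continuous path $z(t)$, $0\le t\le1$, with $z(0)=0$, $F(z(t))=tw$, and $DF(z(t))$ invertible. Its endpoint $z^\star$ satisfies $|z^\star|\lesssim1/s$ and*
$$|z^\star-S(w)|+\|DF(z^\star)^{-1}-DS(w)\|\le e^{-cK}. \tag{14}$$

*Proof.* Put $\Gamma=2^{K/10}$ and $z_t=S(tw)$.

*Step 1: derivatives of $F$ near $z_t$.* Define
$$\ell_t=\sum_{k\le K}t^kL_kw,\qquad Y=\sum_{k\le K}|Z_k(w)-L_kw|,$$
so that $|z_t-\ell_t|\le Y$. By (5) and (13), $\|Y\|_q\lesssim1+qs^2\sqrt d\lesssim q$. Markov's inequality, with $q$ a small multiple of $K$, gives $\Pr[Y>K/200]\le e^{-cK}$.

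Let $\xi'$ be an independent copy of $\xi$. Hoeffding's inequality gives
$$|\mathbb E\xi^{\otimes2j}|^2=\mathbb E\langle\xi,\xi'\rangle^{2j}\le(4jd)^j.$$
Thus every linear map $T$ satisfies
$$\mathbb E|T\xi^{\otimes j}|^2=\langle T^TT,\mathbb E\xi^{\otimes2j}\rangle\le|T|^2(4jd)^{j/2}.$$
Expanding $\ell_t^{\otimes j}$ and using $|\Psi_b|\le\sqrt d$, we get
$$\mathbb E\sup_t|\Psi_b[\ell_t^{\otimes j},\cdot]|\le\sqrt d\,\Big(s\sum_k\|L_k\|\Big)^j(4jd)^{j/4}.$$
Since $\sum_k\|L_k\|\lesssim1$ and $sd^{1/4}\le1$, the variable
$$\Lambda=\sum_{b\ge2}\sum_{j=0}^b\frac{2^{2j-b}}{j!}\sup_t|\Psi_b[\ell_t^{\otimes j},\cdot]|$$
has $\mathbb E\Lambda\lesssim\sqrt d$. So $\Pr[\Lambda>e^{K/50}]\le e^{-cK}$.

Suppose that $Y\le K/200$ and $\Lambda\le e^{K/50}$. Any $z$ with $|z-z_t|\le1$ has the form $\ell_t+h$ with $|h|\le Y+1$. For $i=0,1,2$, the binomial theorem gives
$$\sum_{b\ge2}\frac{2^b}{(b-i)!}|\Psi_b[z^{\otimes(b-i)},\cdot]|\le4^i\Lambda\sup_{r\ge0}\frac{(4|h|)^r}{r!}\le16\Lambda e^{4|h|}\le\Gamma.$$
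Let $F_K$ be the series (6) truncated to $b\le K$. On the unit ball around each $z_t$, we conclude that
$$|D^2F|\le\Gamma,\qquad|F-F_K|\le\Gamma^{-9},\qquad|DF-DF_K|\le\Gamma^{-9}. \tag{15}$$

*Step 2: the residual.* By (8), we have the polynomial identity
$$F_K(S(w))=w-\sum_{K<k\le K^2}R_k(w).$$
Here $R_k$ is the $k$-sum over trees whose root has at most $K$ children, each with at most $K$ leaves below it.

By (5) and (13), every $k$-sum with $k\le K^2$ has $\mathbb E(|P|+|DP|)\lesssim\sqrt d\,4^{-k}$. With probability at least $1-e^{-cK}$, therefore,
$$\sum_{k\le K}|DZ_k(w)|\le\Gamma,\qquad\sum_{K<k\le K^2}(|R_k(w)|+|DR_k(w)|)\le2^{-K}.$$
Let $\mathcal G$ be the intersection of this event with those of Step 1. On $\mathcal G$, homogeneity and (15) give, for all $t\in[0,1]$,
$$|F(z_t)-tw|\le2\Gamma^{-9},\qquad\|DF(z_t)DS(tw)-I\|\le2\Gamma^{-8}.$$
Hence $DF(z_t)$ is invertible. Its inverse has norm at most $2\Gamma$ and lies within $4\Gamma^{-7}$ of $DS(tw)$.

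*Step 3: correction.* On the ball $|h|\le\Gamma^{-7}$, consider the map
$$h\mapsto h-DF(z_t)^{-1}(F(z_t+h)-tw).$$
Its Lipschitz constant is at most $2\Gamma^{-5}$, and it moves the origin by at most $4\Gamma^{-8}$. It is therefore a contraction of the ball into itself. The fixed point $h_t$ is continuous in $t$, and $h_0=0$.

Set $z(t)=z_t+h_t$. By (15), $\|DF(z(t))-DF(z_t)\|\le\Gamma^{-6}$. So $DF(z(t))$ is invertible, and its inverse lies within $8\Gamma^{-4}$ of $DF(z_t)^{-1}$. This proves (14). Finally, $|z^\star|\lesssim s\sqrt d+K\lesssim1/s$. □

Any continuous solution path starting at $0$ coincides with $z(t)$. Indeed, the set of times at which the two paths agree is closed, and it is open by the inverse function theorem.

### A.4 Proof of Theorem 1

We have $sd^{1/4}=12\sqrt\eta$, so the preceding lemmas apply when $c_0$ is small. We work with $X=8\kappa\alpha x^\star$ and scale all covariances accordingly. In these units, $v$ is a constant multiple of $s^2$.

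**Part (a).** Along the path of Lemma 4, $f_{xx}$ is invertible and starts at $H\succ0$. It therefore stays positive definite. Since $|z^\star|\lesssim1/s$, the endpoint lies in the output ball.

**Part (b).** If $n\ge K$, then $1/s$ and $d$ are bounded in terms of $n$, and the claim is trivial. Assume that $n<K$. Let $u$ be a unit vector supported on the first $p$ coordinates, and let $\operatorname{sd}$ denote standard deviation.

We have $|X|\lesssim s^{-2}$ and, by (13), $\|u^TS\|_4\lesssim1/s$. Using (14) on $\mathcal G$ and the Cauchy–Schwarz inequality on its complement gives
$$|\operatorname{sd}(u^TX)-\operatorname{sd}(u^TS)|\le e^{-cK}. \tag{16}$$
This is negligible compared with every fixed power of $s$.

Let $\theta_k$ be the value of $\theta$ for $q=2$. Lemma 3 gives $\operatorname{sd}(u^TZ_k)\le2sa^k\theta_k^{k-1}$. For $2\le k\le K$, we have $\theta_k\le12k^2\sqrt\eta$ and $a\theta_k\le1/4$. Thus
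$$\sum_{n<k\le K}a^k\theta_k^{k-1}\le a^{n+1}\sum_{k>n}(12k^2\sqrt\eta)^n\,4^{n+1-k}\lesssim_n\eta^{n/2}. \tag{17}$$

For odd $n$, we improve the bound on the term $k=n+1$. A nonzero entry of $\mathbb E\xi^{\otimes n}$ involves at most $(n-1)/2$ distinct indices. Hence
$$\|L_{n+1}\|\lesssim_ns^n|\mathbb E\xi^{\otimes n}|\lesssim_ns^nd^{(n-1)/4}.$$
Together with (12), this gives $\operatorname{sd}(u^TZ_{n+1})\lesssim_ns\,\varepsilon\,\eta^{(n-1)/2}$. The later terms are bounded by (17) with $n+1$ in place of $n$. For both parities,
$$\operatorname{sd}\Big(\sum_{n<k\le K}u^TZ_k\Big)\lesssim_ns\rho_n.$$

The scaled polynomial $S_n$ consists of the first $p$ coordinates of $\sum_{k\le n}Z_k$. Both $u^TS_n$ and $u^TS$ have standard deviation $O(s)$. By (16), it follows that $|u^T(V-\overline C_n)u|\lesssim_ns^2\rho_n$. Taking the supremum over $u$ proves the bound.

If the third moments vanish, then $u^TZ_1$ and $u^TZ_2$ are uncorrelated. In that case,
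$$\operatorname{Var}(u^TS)-\operatorname{Var}(u^TZ_1)=2\operatorname{Cov}\Big(u^TZ_1,\sum_{k=3}^Ku^TZ_k\Big)+\operatorname{Var}\Big(\sum_{k=2}^Ku^TZ_k\Big).$$
Both terms are $O(s^2\eta)$ by (17).

**Part (c).** Let $\mathcal J$ and $\mathcal L$ be the first $p$ rows of $DF(z^\star)^{-1}W$ and $LW$, respectively. Then $C_{\rm obs}=\delta^{-2}\mathcal J\mathcal J^T$ on $\mathcal G$, and $\|\mathcal L\|\lesssim s$.

By (13), $\operatorname{sd}(u^T(S-Lw))\lesssim s^2$. Since $\operatorname{Cov}[\xi]=\delta^{-2}I$, (16) gives
$$\|V-\delta^{-2}\mathcal L\mathcal L^T\|\lesssim s^3.$$
Extend $\Pi$ by zero to $\mathbb R^d$. By (5) and (13), $\|\Pi(DS-L)W\|_q\lesssim s^2\sqrt{rq}$. Markov's inequality and (14) then give
$$\|\Pi(\mathcal J-\mathcal L)\|\lesssim s^2\sqrt{rq} \tag{18}$$
outside an event of probability $e^{-q}+e^{-cK}$. This is at most $2e^{-q}$ when $c_1$ is small. Expanding $\Pi\mathcal J\mathcal J^T\Pi$ around $\mathcal L$ proves (4).

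**Part (d).** Scale $z'=(\tilde x',\tilde y')$ in the same way as $z$. Define
$$\hat G=8\kappa\alpha H^{-1}\big(\hat f_{x'}(x',y';x,y)-\hat f_{x'}(0,0;x,y)\big),\qquad\hat F(z,z')=(F(z),\,\hat G+A\tilde y',\,\tilde y').$$
The linear part of $\hat F$ is the identity. For $b\ge2$, counting blocks gives $\|D^b\hat F(0)\|\le(2^b+4^b)^{1/2}8^{1-b}\le1$. Hence Lemmas 3 and 4 apply to $\hat F$ in dimension $2d$, with input $(w,0)$.

Since $\hat F(z,0)=(F(z),0)$, uniqueness shows that the path is $(z(t),0)$, where $z(t)$ is the original branch. The Jacobian $D\hat F$ is block triangular. Let $\hat{\mathcal J}$ be the $\tilde x'$-rows of $D\hat F(z^\star,0)^{-1}\binom0W$. Then $C=\delta^{-2}\hat{\mathcal J}\hat{\mathcal J}^T$. Likewise, $\overline C=\delta^{-2}\overline{\mathcal J}\,\overline{\mathcal J}^T$, where $\overline{\mathcal J}$ consists of the first $p$ rows of $W$.

For the enlarged system, $L_1=I$ and $L_2=0$. So (11) and (17) give $\|L-I\|\lesssim\eta$. The argument for (18) now yields
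$$\|\Pi(\hat{\mathcal J}-\overline{\mathcal J})\|\lesssim s\eta+s^2\sqrt{rq}$$
with probability at least $1-2e^{-q}$. Expanding $\Pi C\Pi$ around $\overline{\mathcal J}$ and applying (3) completes the proof. □

### A.5 Proof of Theorem 2

Rescaling $f$, $x$ and $y$, we may take $M=\alpha=\beta=1$. Note that $m\le d\le2m$. We use two noise laws satisfying (1).

- *Symmetric noise* equals $\pm\sigma$ with equal probabilities.
- *Skewed noise* equals $\delta\sigma$ with probability $1/(1+\delta^2)$, and $-\sigma/\delta$ otherwise. All its moments are nonnegative, and its third moment is $(\delta-1/\delta)\sigma^3$.

Put $\chi(y)=m^{-1/2}\sum_{i\ge2}y_i^2$, so that $\mathbb E\chi\ge\sigma^2\sqrt m/2$.

In (a) and (b), we take $f=\frac12|x-g(y)|^2+|y|^2$ for a polynomial $g$ with $g(0)=0$. Assumption 1 then holds if $\|D^lg(0)\|\le1$ for all $l$. In both examples $\kappa|g(y)|\le1$ on the support of the noise, so $x^\star=g(y)$.

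**Part (a).** Use skewed noise and $g=(y_1+h/(n+2)!)\,e_1$, where
$$h=y_1\chi^{n/2}\quad(n\text{ even}),\qquad h=y_1^2\chi^{(n-1)/2}+y_1\chi^{(n+1)/2}\quad(n\text{ odd}).$$
Each homogeneous part of $h$ has degree $n+1$ or $n+2$, and a coefficient tensor of Euclidean norm at most one. So the derivative bounds hold, and $S_n=y_1e_1$. By independence and Jensen's inequality,
$$(V-\overline C_n)_{11}\ge\frac{2\,\mathbb E[y_1h]}{(n+2)!}\gtrsim_{n,\kappa,\delta}v\rho_n.$$

**Part (b).** Use symmetric noise and $g=y_1e_1+\frac12y_1\sum_{i\le r}y_ie_i$. The derivative bounds hold because $|e_1u^T+ue_1^T|\le2$ for $|u|\le1$. Write $y'=(y_2,\dots,y_r)$. On the first $r$ coordinates, $V=\sigma^2\operatorname{diag}(1,\sigma^2/4,\dots,\sigma^2/4)$ and
$$\frac{C_{\rm obs}-V}{\sigma^2}=\begin{pmatrix}2y_1+\sigma^2&\frac12(1+y_1)y'^T\\[2pt]\frac12(1+y_1)y'&\frac14y'y'^T\end{pmatrix}.$$
Since $\sigma\le1/2$, the first row has length at least $\sigma\sqrt r/4$. The lower right block has norm $(r-1)\sigma^2/4$. These two facts give the claim.

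**Part (c).** Use skewed noise and
$$f=\frac{|x|^2}{2\kappa}-\langle x,y\rangle-\gamma(x),\qquad\gamma(x)=\frac{x_1^3+x_1\chi(x)}{12}.$$
Assumption 1 holds because $|D^3\gamma|\le1$. In the variables $X=\kappa x$ and $Y=\kappa^2y$, the optimality condition is $X=Y+\nabla\gamma(X)$, and $v$ becomes $\varepsilon^2$.

All Taylor coefficients of $X$ are nonnegative. The cubic Taylor polynomial of $X_1$ contains $Y_1+Y_1^2/4+Y_1\chi(Y)/24$. Since all moments of $Y$ are nonnegative,
$$(\overline C_3-\overline C_1)_{11}\ge\tfrac12\mathbb EY_1^3+\tfrac1{12}\mathbb E[Y_1^2\chi(Y)]\gtrsim_\delta\varepsilon^2(\varepsilon+\eta).$$
Theorem 1(b) gives $\|V-\overline C_3\|\lesssim\varepsilon^2\eta(\varepsilon+\eta)$. For small $\eta$, the triangle inequality proves the claim.

**Part (d).** Use symmetric noise and
$$f=\frac{|x|^2}2-\frac{x_1^3}6-\frac{x_1|y|^2}{2\sqrt m},$$
which satisfies Assumption 1. A critical point would solve $x_1^2-2x_1+\sigma^2\sqrt m=0$. This equation has no real root when $\sigma^2\sqrt m>1$. □

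## B PROOF OF THE PROPOSITION IN SECTION 5

Let $z$ consist of the rescaled $x$ and of $\sqrt\mu\,y$. Then $f=\sum_e\phi_e(A_ez)$, where $A_e$ selects and rescales coordinates, and $\sum_eA_e^TA_e\preceq I$.

For $b\ge1$, put $B_e=A_e^{\otimes b}$. Tensor products of positive semidefinite matrices are positive semidefinite, so
$$\sum_eB_e^TB_e\preceq\Big(\sum_eA_e^TA_e\Big)^{\otimes b}\preceq I.$$
For a unit vector $u$, let $g_e=D^{b+1}\phi_e(0)[A_eu,\cdot]$. Then
$$|u^TD^{b+1}f(0)|^2=\Big|\sum_eB_e^Tg_e\Big|^2\le\sum_e|g_e|^2\le\lambda^{2b+2}\sum_e|A_eu|^2\le\lambda^{2b+2}.$$
Each mixed derivative in (2) is a block of such a tensor. Returning from $\sqrt\mu\,y$ to $y$ multiplies it by $\sqrt\mu$ for each derivative in $y$. This gives $M=\alpha=\lambda$ and $\beta=\lambda\sqrt\mu$. □
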